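# A Short Proof of Exact Structural Recovery for Mixed Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Guo (2020) gave a sample size at which a bottom-up algorithm recovers a latent tree with binary and conditionally Gaussian leaves. We give a short, self-contained proof of their theorem. The algorithm uses the data only through cross-ratios of sample covariances, and each sample covariance is an average of products of differences. One exponential moment therefore controls all its decisions, whatever the types and positions of the leaves. No mean or variance needs a separate estimate, and no concentration theorem is quoted. The resulting bound has an explicit constant, is independent of the units of measurement, and implies the original bound. We also give a short proof that their parameter estimator is asymptotically normal.

**Keywords:** Cross-ratio, Information distance, Mixed latent tree, Sample complexity, Structural learning

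## 1. Introduction

Latent tree models explain the dependence among observed variables through a hierarchy of hidden ones (Zhang, 2004). Their structure can often be read from a distance that adds up along paths (Buneman, 1971; Pearl and Tarsi, 1986). Choi et al. (2011) built recursive grouping algorithms on this principle for discrete and Gaussian models. Anandkumar et al. (2011) treated multivariate linear models by quartet tests, and Zhang and Tan (2021) treated Gaussian vectors with corrupted samples. Wang et al. (2017) proposed the *SLLT* algorithm studied here.

Zhou et al. (2020) applied *SLLT* to trees with both binary and continuous leaves. Their main result, their Theorem 3, is a finite sample bound for exact recovery. Its proof bounds every sample variance and covariance. It distinguishes five cases and splits a single error into as many as 24 tail events.

The shortest alternative known to us comes from sub-Gaussian theory (Ravikumar et al., 2011; Vershynin, 2018). One shows that the leaves are sub-Gaussian and that their centered products are sub-exponential. One then applies Bernstein's inequality to the products and a second inequality to the sample means. Finally, one passes the errors in the variances and covariances to the distances. Much of the work in this argument lies inside the quoted results.

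Our proof removes these layers in three steps. Firstly, the variances cancel from every comparison made by *SLLT*, so the distances themselves need not be estimated accurately. Secondly, differences of observations remove the means, which leaves one random variable for each pair of leaves. Thirdly, one Gaussian integral and the exponential series bound the moment generating function of that variable.

The devices are classical, and our contribution is the proof assembled from them. The cancellation also underlies the quartet test of Anandkumar et al. (2011). Averaging over disjoint pairs is due to Hoeffding (1963, Section 5); see Pitcan (2017) for a survey and Ke et al. (2019) for its use in covariance estimation. The series estimate is the usual first step toward Bernstein's inequality (Boucheron et al., 2013).

Section 2 fixes the model, Section 3 treats structural recovery, and Section 4 treats parameter estimation. All proofs are in the appendices. The probabilistic argument for the main theorem occupies Appendices C and D.

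## 2. Preliminaries

Let $T$ be a finite tree with leaf set $\mathbf V$, where $m=|\mathbf V|\ge 3$. Each node $v$ carries a random variable $X_v$, and separation in $T$ implies conditional independence. Internal nodes are latent and take values in $\{0,1\}$. The leaves are observed and fall into two classes. A leaf in $\mathbf V_d$ takes values in $\{0,1\}$. A leaf $v\in\mathbf V_c$ has distribution $N(\mu_{v|x},\sigma^2_{v|x})$ when its neighbor is in state $x$.

Write $\rho_{uv}$ for the correlation of $X_u$ and $X_v$. We keep the assumptions of Zhou et al. (2020).

(A1) For all nodes $u,v$, the correlation $\rho_{uv}$ is defined and nonzero.

(A2) Internal nodes have degree at least three.

(A3) Adjacent nodes $u,v$ satisfy $|\rho_{uv}|<1$.

The data are independent copies $X^{(1)},\dots,X^{(n)}$ of the vector of leaf variables. For $n\ge2$ put
$$
\Sigma_{uv}=\operatorname{Cov}(X_u,X_v),\qquad 
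S_{uv}=\frac1{n-1}\sum_{i=1}^n\big(X_u^{(i)}-\bar X_u\big)\big(X_v^{(i)}-\bar X_v\big).
$$
The sample correlation $\hat\rho_{uv}=S_{uv}/\sqrt{S_{uu}S_{vv}}$ is the same whether one divides by $n-1$ or by $n$.

## 3. Structural Learning for Mixed Latent Tree Models

We recall the distance and the algorithm, and then state the finite sample bound.

### 3.1 Information Distance

The information distance is $d_{uv}=-\log|\rho_{uv}|$. By (A1) and (A3), each edge has finite positive length. The following known property is proved in Appendix A.

**Theorem 1** *The distance $d_{uv}$ is the sum of the edge lengths on the path from $u$ to $v$.*

### 3.2 Structural Learning Algorithm

Put $\Phi_{uvz}=d_{uz}-d_{vz}$. The algorithm grows a forest whose roots form the active set $\mathbf A$. For $u\in\mathbf A$, let $L(u)$ be the set of observed nodes in the tree rooted at $u$. If $u$ is latent, choose $u_1,u_2\in L(u)$ in the subtrees of two different children of $u$. If $u$ is observed, set $u_1=u$. In this notation, Algorithm 1 of Zhou et al. (2020) reads as follows.

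**Algorithm 1 (*SLLT*).** Start with $\mathbf A=\mathbf V$. While $|\mathbf A|\ge3$, perform the following round. For distinct $u,w\in\mathbf A$, write $\mathbf Z=\mathbf V\setminus(L(u)\cup L(w))$ and $\varphi(z)=\Phi_{u_1w_1z}$.

1. For latent $u,w$, declare $u$ a *remaining child* of $w$ if $\varphi(z)=\varphi(w_2)$ and $\varphi(z)\ne\varphi(u_2)$ for all $z\in\mathbf Z$.
2. Declare $u,w$ *siblings* if $\varphi$ is constant on $\mathbf Z$ and differs there from $\varphi(u_2)$ and $\varphi(w_2)$, whichever of these are defined. Two observed nodes are tested only in the first round. Two latent nodes are tested only if neither is a remaining child.
3. Attach each remaining child to its parent, and each maximal sibling group to a new latent node. Remove the attached children from $\mathbf A$ and insert the new nodes.

If two active nodes remain at the end, join them.

Zhou et al. (2020) take the next fact from Wang et al. (2017). For completeness, Appendix B proves it.

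**Proposition 1** *With the true distances as input, SLLT returns $T$, up to the names of the latent nodes.*

### 3.3 Finite Sample Bound

Every decision of the algorithm is made by testing equations $\Phi_{uvw}=\Phi_{uvz}$ on four distinct leaves. The sample version uses $\hat d_{uv}=-\log|\hat\rho_{uv}|$ and a threshold $\varepsilon$. It accepts such an equation exactly when $|\hat\Phi_{uvw}-\hat\Phi_{uvz}|<\varepsilon$.

Give each leaf a scale $s_v>0$ by
$$
s_v^2=\begin{cases}(\mu_{v|1}-\mu_{v|0})^2+2\max_x\sigma^2_{v|x},&v\in\mathbf V_c,\\ 1,&v\in\mathbf V_d,\end{cases}
\qquad\text{and put}\qquad
\kappa=\min_{u\ne v}\frac{|\Sigma_{uv}|}{s_us_v}.
$$
Since $\operatorname{Var}(X_v)\le s_v^2$, each ratio in this minimum lies in $(0,1]$.

**Theorem 2** *For distinct leaves $u,v$, for $n\ge2$ and for $0<\delta\le1$,*
$$
P\big(|S_{uv}/\Sigma_{uv}-1|\ge\delta\big)\le2\exp(-n\kappa^2\delta^2/48).
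$$

Let $\phi_{\min}$ be the least nonzero value of $|\Phi_{uvw}-\Phi_{uvz}|$ over distinct leaves, with $\min\emptyset=\infty$. The original bound also involves
$$
c_{\min}=\min_{u\ne v}|\Sigma_{uv}|,\qquad 
c=C\max\{\sigma^4,\sigma^2\mu^2,\mu^4,\sigma^2,\mu^2,1\}.
$$
Here $\mu=\max|\mu_{v|x}|$ and $\sigma=\max\sigma_{v|x}$ over the continuous leaves, both being zero if there are none. Zhou et al. (2020) leave the absolute constant $C$ unspecified. We take $C=169$.

**Theorem 3** *Let $0<\varepsilon\le\min\{\phi_{\min}/2,1\}$. For $n\ge2$, the sample version of SLLT with threshold $\varepsilon$ fails to return $T$ with probability at most*
$$
m^2\exp(-n\kappa^2\varepsilon^2/1200). \tag{1}
$$
*In particular, for $\eta\in(0,1)$ it returns $T$ with probability at least $1-\eta$ whenever*
$$
\sqrt{\frac{c\,(\log(48m^2)-\log\eta)}{n}}<\frac{c_{\min}\,\varepsilon}{16}. \tag{2}
$$

The choice $\varepsilon=\min\{\phi_{\min}/2,1\}$ gives Theorem 3 of Zhou et al. (2020). Their minima also allow repeated leaves. This can only decrease $\phi_{\min}$ and $c_{\min}$, so their statement is covered. Unlike (2), the bound (1) is unchanged when a continuous variable is shifted or rescaled.

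## 4. Parameter Estimation for Mixed Latent Tree Models

Zhou et al. (2020) also prove that their moment estimator is asymptotically normal. They invert the map from parameters to moments, which requires Jacobian determinants of order up to eleven. We follow the map from moments to parameters, which is explicit. Smooth dependence of eigenvectors on moments is a standard route to such limits; see Bonhomme et al. (2016) for general latent structure models.

### 4.1 Parameter Representation

Let $T$ be known and rooted at a latent node $r$. Suppose for now that the continuous leaves have mean zero. Put $f_u=(X_u,X_u^2)^\top$ for a continuous node and $f_u=(1-X_u,X_u)^\top$ for a binary one. For latent $h$, let $\Gamma_{u|h}$ have columns $\mathrm E(f_u\mid X_h=x)$, $x=0,1$. The parameters are $p_r=P(X_r=1)$ and the matrices $\Gamma_{u|pa(u)}$ for $u\ne r$, where $pa(u)$ is the parent of $u$.

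Take leaves $u,v,w$ in three different components of $T-h$. Write $\pi_x=P(X_h=x)$ and $\lambda_x=\mathrm E(X_w\mid X_h=x)$. As in Chang (1996), conditional independence gives
$$
\begin{aligned}
E_{uv}&:=\mathrm E f_uf_v^\top=\Gamma_{u|h}\operatorname{diag}(\pi_0,\pi_1)\Gamma_{v|h}^\top,\\
E_{uvw}&:=\mathrm E X_wf_uf_v^\top=\Gamma_{u|h}\operatorname{diag}(\pi_0\lambda_0,\pi_1\lambda_1)\Gamma_{v|h}^\top .
\end{aligned}
$$
The matrices $\Gamma_{u|h}$ and $\Gamma_{v|h}$ are invertible, as checked in Appendix E. Hence
$$
A:=E_{uvw}E_{uv}^{-1}=\Gamma_{u|h}\operatorname{diag}(\lambda_0,\lambda_1)\Gamma_{u|h}^{-1}. \tag{3}
$$
Conditioning also gives
$$
\mathrm EX_w=\pi_0\lambda_0+\pi_1\lambda_1,\qquad 
\mathrm Ef_u=\Gamma_{u|h}(\pi_0,\pi_1)^\top, \tag{4}
$$
and, for $h\ne r$ and a leaf $u$ below $h$,
$$
\Gamma_{h|pa(h)}=\Gamma_{u|h}^{-1}\Gamma_{u|pa(h)}. \tag{5}
$$

### 4.2 Parameter Estimation Algorithm

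The *PEMT* algorithm of Zhou et al. (2020) inserts sample moments into these identities, for triples chosen from the tree. It diagonalizes $A$ and finds $\pi$ from the first equation in (4). It scales the eigenvectors by the second equation in (4) if $u$ is continuous, and to have sum one if $u$ is binary. It then applies (5).

The states of a latent node are identifiable only up to exchange. We name them by the order of the two conditional means of a reference leaf. Further decompositions at that node are matched to earlier ones by the order of the conditional means of a shared leaf.

**Theorem 4** *Let $\vartheta$ collect the parameters and let $\hat\vartheta$ be the PEMT estimate. If the continuous leaves have mean zero, then $\hat\vartheta$ is defined with probability tending to one, and $\sqrt n(\hat\vartheta-\vartheta)$ converges to a centered normal vector. The same holds for arbitrary means if the continuous data are centered at their sample means and the estimates are shifted back.*

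The first assertion contains Theorem 4 of Zhou et al. (2020). The second covers the procedure they recommend in practice.

## 5. Discussion and Conclusion

Exact recovery requires only a small relative error in the covariances of distinct leaves, and one estimate gives this for every type of pair. Normality enters that estimate only through inequality (6) below. Thus (1) holds for any leaf distributions and scales that satisfy (6).

Our Theorem 2 deliberately concerns bounded deviations. Theorem 2 of Zhou et al. (2020) asserts a Gaussian tail for all deviations, and it needs such a restriction. For example, take $n=2$ and a continuous leaf whose neighbor has the same given state in both observations. The sample variance is then a multiple of a $\chi_1^2$ variable, whose tail is only exponential. As Theorem 3 shows, their recovery guarantee is unaffected.

## Appendix A. Proof of Theorem 1

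Let $Y_v$ be $X_v$ standardized to mean zero and variance one. An interior node $h$ of the path from $u$ to $v$ is binary, so every function of $Y_h$ is affine. Therefore $\mathrm E(Y_u\mid Y_h)=\rho_{uh}Y_h$, and likewise for $v$. By conditional independence,
$$
\rho_{uv}=\mathrm E\big[\mathrm E(Y_u\mid Y_h)\,\mathrm E(Y_v\mid Y_h)\big]=\rho_{uh}\rho_{hv}.
$$
Take logarithms of absolute values and use induction on the length of the path. ∎

## Appendix B. Proof of Proposition 1

Let $R$ be what remains of $T$ after deleting the nodes that have left $\mathbf A$. We maintain two properties, both true at the start.

(i) $R$ is a subtree, and the edges built so far are exactly the edges of $T$ outside $R$.

(ii) Each node of $R\setminus\mathbf A$ is latent and has all its neighbors in $R$. No observed node of $R$ has a neighbor in $\mathbf A$.

By (ii) and (A2), all leaves of $R$ are active.

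Consider a round and distinct $u,w\in\mathbf A$. Let $h(z)$ be the node nearest to $z$ on the path from $u_1$ to $w_1$. Theorem 1 gives $\varphi(z)=d_{u_1h(z)}-d_{w_1h(z)}$, which strictly increases as $h(z)$ moves along the path. So comparing values of $\varphi$ amounts to comparing the nodes $h(z)$.

We have $h(u_2)=u$ and $h(w_2)=w$ when these are defined. Moreover, $h(\mathbf Z)$ consists of the nodes on the path from $u$ to $w$ that are not leaves of $R$. Indeed, each interior node has a third branch by (A2), and an endpoint has a branch into $\mathbf Z$ off this path exactly when it has a second neighbor in $R$. The set $h(\mathbf Z)$ is nonempty because $|R|\ge3$.

Consequently, test 1 succeeds exactly when $u$ is a leaf of $R$ adjacent to $w$. Test 2 succeeds exactly when $u,w$ are leaves of $R$ with a common neighbor. By (ii), leaves with an active neighbor are latent, so they are remaining children and form no sibling groups. No two observed nodes of $R$ share a neighbor after the first round, so omitting their tests loses nothing. Each maximal sibling group is thus the full set of leaves of $R$ at an inactive node that has at least two of them. Step 3 therefore preserves (i) and (ii).

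The second node on a longest path of $R$ has a leaf neighbor and at most one neighbor that is not a leaf. If it is active, it has a remaining child. Otherwise it has a sibling group, by (A2). So every round shrinks $R$. When $|\mathbf A|\le2$, the tree $R$ has at most two leaves and hence no node of degree three or more. By (ii) its node set is $\mathbf A$, and the last step completes $T$. ∎

## Appendix C. Proof of Theorem 2

Let $X,X'$ be independent copies of the model, and put $D_v=(X_v-X_v')/(2s_v)$. For a continuous leaf, condition on the latent variables of both copies. Then $X_v-X_v'$ is distributed as $a+\tau G$, where $G\sim N(0,1)$ and $a^2+\tau^2\le s_v^2$. Since $(a+\tau G)^2\le s_v^2(1+G^2)$,
$$
\mathrm Ee^{D_v^2}\le \mathrm Ee^{(1+G^2)/4}=\sqrt2\,e^{1/4}<2. \tag{6}
$$
This also holds for a binary leaf, where $D_v^2\le1/4$.

Put $Z=Z(X,X')=D_uD_v$ and $\theta=\mathrm EZ=\Sigma_{uv}/(2s_us_v)$. From $e^{|Z|}\le(e^{D_u^2}+e^{D_v^2})/2$ we get $\mathrm Ee^{|Z|}\le2$, and in particular $|\theta|\le1$. For $|t|\le1$, the exponential series gives $e^{tZ}\le1+tZ+t^2(e^{|Z|}-1)$. Hence
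$$
\mathrm Ee^{tZ}\le1+t\theta+t^2\le e^{t\theta+t^2}.
$$

The identity $\sum_{i,j}(x_i-x_j)(y_i-y_j)=2n\sum_i(x_i-\bar x)(y_i-\bar y)$ shows that $\hat\theta=S_{uv}/(2s_us_v)$ is the average of $Z(X^{(i)},X^{(j)})$ over all pairs $i\ne j$. Let $k=\lfloor n/2\rfloor\ge n/3$. By symmetry, $k\hat\theta$ is the average, over all choices of $k$ disjoint pairs, of the sum of $Z$ over those pairs. Each such sum has $k$ independent terms, so convexity gives
$$
\mathrm Ee^{tk(\hat\theta-\theta)}\le\big(\mathrm Ee^{t(Z-\theta)}\big)^k\le e^{kt^2},\qquad |t|\le1 .
$$
Markov's inequality, applied with $t$ and $-t$, yields $P(|\hat\theta-\theta|\ge2t)\le2e^{-kt^2}$ for $0<t\le1$. Take $t=\delta|\theta|/2$, which lies in $[\delta\kappa/4,1]$. ∎

## Appendix D. Proof of Theorem 3

Put $r_{uv}=S_{uv}/\Sigma_{uv}$, and apply Theorem 2 with $\delta=\varepsilon/5$ to the $\binom m2$ pairs of leaves. Outside an event of probability at most (1), every pair has $|r_{uv}-1|<\delta$, and so
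$$
|\log r_{uv}|<\frac{\delta}{1-\delta}\le\frac\varepsilon4 .
$$
In particular $S_{uv}\neq0$, so all sample distances are defined. For four distinct leaves the variances cancel, leaving
$$
\big|(\hat\Phi_{uvw}-\hat\Phi_{uvz})-(\Phi_{uvw}-\Phi_{uvz})\big|
=\left|\log\frac{r_{vw}\,r_{uz}}{r_{uw}\,r_{vz}}\right|<\varepsilon .
$$
The true difference is either zero or at least $2\varepsilon$ in absolute value. Every test therefore has the same outcome as with the true distances, and the output is $T$ by Proposition 1.

It remains to compare constants. With $b=\max\{\mu,\sigma,1\}$ we have $c=169b^4$ and $s_v^2\le6b^2$, so $\kappa\ge c_{\min}/(6b^2)$. Condition (2) then gives
$$
n\kappa^2\varepsilon^2>\frac{256\cdot169}{36}\log\frac{48m^2}{\eta}>1200\log\frac{m^2}{\eta}.
$$
This forces $n\ge2$, since $\kappa\varepsilon\le1$, and makes (1) smaller than $\eta$. ∎

## Appendix E. Proof of Theorem 4

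By (A1), both states of a latent node $h$ have positive probability, and the conditional means $a_0,a_1$ of a leaf $u$ given $X_h$ differ. For binary $u$, this gives $\det\Gamma_{u|h}=a_1-a_0\ne0$. For continuous $u$ with mean zero, $a_0$ and $a_1$ have opposite signs. The second row of $\Gamma_{u|h}$ is positive, so again $\det\Gamma_{u|h}\ne0$. Thus $E_{uv}$ is invertible and $A$ has distinct real eigenvalues.

Now regard all quantities as functions of the input moments, near their true values. The matrix $A$ is smooth, and so are
$$
\{\lambda_0,\lambda_1\}=\Big\{\tfrac12\Big(\operatorname{tr}A\pm\sqrt{(\operatorname{tr}A)^2-4\det A}\Big)\Big\},
\qquad 
\pi_1=1-\pi_0=\frac{\mathrm EX_w-\lambda_0}{\lambda_1-\lambda_0}.
$$
Put $g_x=(A-\lambda_{1-x}I)\,\mathrm Ef_u$. The Cayley–Hamilton theorem gives $Ag_x=\lambda_xg_x$, and $g_1-g_0=(\lambda_1-\lambda_0)\mathrm Ef_u$. Hence column $x$ of the computed matrix $\Gamma_{u|h}$ is
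$$
\frac{g_x}{\pi_x(\lambda_x-\lambda_{1-x})}\quad(u\in\mathbf V_c),
\qquad\qquad
\frac{g_x}{(1,1)\,g_x}\quad(u\in\mathbf V_d).
$$
At the true moments, (3) and (4) show that $g_x$ is $\pi_x(\lambda_x-\lambda_{1-x})$ times the true column. So $g_x$ and both denominators are nonzero nearby, and the columns are smooth. The matrices (5) are then smooth too. The naming of states depends on strict inequalities between conditional means and is therefore locally constant.

We have shown that $\hat\vartheta=F(\hat M)$ whenever the vector $\hat M$ of sample moments is near its mean $M$, where $F$ is smooth and $F(M)=\vartheta$. The leaves have finite moments of all orders, so the central limit theorem gives $\sqrt n(\hat M-M)\Rightarrow N(0,\Omega)$ for some $\Omega$. A first-order expansion of $F$ yields
$$
\sqrt n(\hat\vartheta-\vartheta)\Rightarrow N\big(0,F'(M)\,\Omega\,F'(M)^\top\big).
$$

Finally, the moments of the centered data are polynomials in the raw sample moments, and shifting back is polynomial in the estimates and the sample means. Composing $F$ with these maps proves the second assertion. ∎
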